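# One Tie Suffices: Consistent Preference Estimation from Adversarially Permuted Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Shi and Shroff model a user's query as a top-$m$ Plackett–Luce ranking of $D$ objectives. With probability $\epsilon$, an adversary permutes the preference vector before the ranking is drawn. We ask which preference vectors can still be recovered, and show that the answer is governed by ties. For every fixed $\epsilon>0$, almost every vector is unidentifiable. In contrast, a generic vector with at most $m$ distinct values can be estimated from $n$ queries at rate $n^{-1/2}$, at a positive corruption rate. For complete rankings, one tie therefore removes the bias from all $D$ coordinates. Approximate ties help in proportion: near a generic vector with at most one tie, and for small $\epsilon$, the local minimax error has order $n^{-1/2}+\epsilon\min_{i\ne j}|c_i-c_j|$. Finally, if more than two thirds of the objectives share a value, complete rankings give rate $n^{-1/2}$ for every $\epsilon<1/2$, with no genericity assumption.

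## 1 Introduction

A personalized multi-objective bandit must learn how each user trades off objectives such as price, location and cleanliness. Cao et al. (2026) obtain this information from the user's own queries, which they model as Plackett–Luce (PL) rankings. Since a language interface can mistake one objective for another, they also allow an $\epsilon$-fraction of the queries to come from an arbitrarily permuted preference vector.

Their guarantees for this model leave a gap. For fixed $D$ and $\epsilon<1/2$, their lower bound on the estimation error has order $1/((1-2\epsilon)\sqrt n)$. Their upper bound, for a group-wise Lasso, levels off at order $\sqrt\epsilon$. They interpret $\epsilon=1/2$ as the threshold for consistent estimation, but neither bound decides whether consistency is possible at a fixed $\epsilon\in(0,1/2)$.

We show that this depends on the user. Someone who values two objectives equally is fundamentally easier to learn than someone who does not. A tie forces linear identities among the ranking probabilities, and some of these hold under every relabeling of the objectives. The adversary cannot disturb them, and their coefficients depend on the whole preference vector.

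Our contributions are the following.

- **Consistency from ties.** For every tie pattern with at most $m$ distinct values, a generic preference is estimable at rate $n^{-1/2}$ for small fixed $\epsilon$. For every $\epsilon<1/2$ it is determined up to finitely many candidates (Theorem 1). The estimator is not told the ties.
- **Exact local rate.** Near a generic preference with at least $m-1$ untied objectives, the optimal error for small $\epsilon$ is $n^{-1/2}+\epsilon\Delta_m$, where $\Delta_m$ is the distance to the vectors with at most $m$ distinct values (Theorem 2). For complete rankings, generic identifiability is equivalent to the presence of a tie.
- **The threshold one half.** With a large enough tie class, every preference is estimable at rate $n^{-1/2}$ for all $\epsilon<1/2$, and this range is optimal (Theorem 3).
- **Bandits.** Permutation corruption creates a second barrier to query-only learning, separate from shift-invariance. It costs order $\epsilon\Delta_m$ per round (Corollary 2).

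## 2 Related Work

Rates for PL estimation from clean partial rankings were obtained by Hajek et al. (2014). The permutation model is due to Cao et al. (2026), whose Theorem 3 and Lemma 4 are the only estimation bounds for it that we know. Other adversaries have been studied for pairwise comparisons (Suh et al., 2016; Datar et al., 2022) and for Mallows models (Liu and Moitra, 2021). Under arbitrary contamination, any two laws within total variation $\epsilon/(1-\epsilon)$ are indistinguishable (Chen et al., 2018). Guarantees for that model therefore retain a bias of order $\epsilon$ at every parameter, with or without ties.

Structured contamination can permit consistency. The main example is mean-shift contamination (Kotekal and Gao, 2024; Diakonikolas et al., 2025, 2026). That literature uses the fact that a mixing law with a dominant atom has a Fourier transform bounded away from zero. Our Lemma 2 is a symmetric-group version of this observation. There the base distribution is known up to translation, whereas here the multiset of preference values must also be learned. We learn it from a subspace that the unknown mixing preserves, in the spirit of subspace methods for blind channel identification (Moulines et al., 1995). Multireference alignment with an unknown law on the group uses second moments (Abbe et al., 2017), which one ranking per permutation does not supply.

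Our observations form a mixture of PL models. Zhao et al. (2016) prove generic identifiability for up to $\lfloor (D-2)/2\rfloor!$ components, and Zhang et al. (2022) study ranking mixtures by algebraic methods. These results concern freely varying components. With a single tie, our mixture has up to $D!/2$ components, all on one orbit, with adversarial weights.

## 3 Problem Formulation

### 3.1 Queries and Contamination

**Preferences.** We fix one user. Rankings do not see additive shifts, so we estimate the centered preference
$$c\in\Theta=\{c\in E:\|c\|_\infty\le B\},\qquad E=\{c\in\mathbb R^D:\mathbf 1^\top c=0\}.$$
Write $w_i=e^{c_i}$ and $W=\sum_iw_i$. Unmarked norms are Euclidean.

**Queries.** Fix $1\le m\le D-1$, and let $\mathcal S$ be the set of ordered lists of $m$ distinct objectives. The clean law of a query is
$$p_c(a)=\prod_{j=1}^m\frac{w_{a_j}}{W-w_{a_1}-\dots-w_{a_{j-1}}},\qquad a\in\mathcal S .$$
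The case $m=D-1$ is a complete ranking. Relabeling by $\pi\in S_D$ is an isometry of $\mathbb R^{\mathcal S}$ that maps $p_c$ to $p_{\pi c}$. A *test* is a vector $f\in\mathbb R^{\mathcal S}$, and its *mean* at $c$ is $\langle f,p_c\rangle$.

**Contamination.** At round $t$ the adversary picks $\pi_t\in S_D$, possibly at random and depending on the past. An independent coin then selects the law of the query, which is $p_c$ with probability $1-\epsilon$ and $p_{\pi_tc}$ with probability $\epsilon$. The conditional law of every query thus lies in
$$Q_\epsilon(c)=(1-\epsilon)p_c+\epsilon\,\mathrm{conv}\{p_{\pi c}:\pi\in S_D\}.$$
Put $d_\epsilon(c,v)=\mathrm{dist}(Q_\epsilon(c),Q_\epsilon(v))$. We call $c$ and $v$ *confusable* if $d_\epsilon(c,v)=0$. In that case, adversaries with i.i.d. permutations can produce the same data law from both. We call $c$ *identifiable* if no other vector of $\Theta$ is confusable with it.

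**Risk.** For an estimator $\tilde c$ based on $n$ queries, $\mathcal R_n(\tilde c;c)$ is the supremum of $\mathbb E\|\tilde c-c\|$ over adversaries.

### 3.2 Tie Patterns

The *levels* of $c$ are its distinct values. They partition the objectives into *classes*, and this partition is the *pattern* of $c$. An objective is *untied* if it is alone in its class. For a pattern with $k$ levels, let $z_1,\dots,z_k$ be the weights of the levels and $\mu_1,\dots,\mu_k$ the class sizes.

A property holds for *generic* $c$ of a pattern if it holds outside the zero set of a nonzero homogeneous polynomial in $z$. In particular, it then holds for almost every $c$ of that pattern.

Let $\Delta_m(c)$ be the distance from $c$ to the vectors of $E$ with at most $m$ levels. For complete rankings,
$$\Delta_{D-1}(c)=\min_{i\ne j}|c_i-c_j|/\sqrt2 .$$
Constants may depend on $D$, $m$, $B$ and the base point of a statement. They do not depend on $n$, and they depend on $\epsilon$ only when subscripted by it.

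## 4 Warm up: What Survives a Permutation?

### 4.1 Three Objectives

Take $D=3$, $m=2$ and weights $(x,x,y)$ with $x\ne y$. For objectives $i,j$, consider
$$A_{ij}=\mathbb P(i\text{ first})-\mathbb P(j\text{ first}),\qquad B_{ij}=\mathbb P(\text{list }(i,j))-\mathbb P(\text{list }(j,i)).$$
If $i$ and $j$ have equal weights, both quantities vanish. Otherwise a direct calculation gives
$$B_{ij}=\frac{y}{2(x+y)}\,A_{ij}.$$
This linear identity therefore holds for every relabeling, and hence for the corrupted law. If the true weights of $i$ and $j$ differ, then $|A_{ij}|\ge(1-2\epsilon)|x-y|/W$ under that law. A ratio of two signed counts thus recovers $y/x$ for every $\epsilon<1/2$.

### 4.2 A Minimum-Distance Estimator

Let $\hat q_n\in\mathbb R^{\mathcal S}$ be the empirical law of the queries. All our upper bounds use the estimator
$$\hat c_n\in\arg\min_{v\in\Theta}\ \mathrm{dist}\big(\hat q_n,Q_\epsilon(v)\big),$$
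an instance of the classical minimum-distance method (Donoho and Liu, 1988). Any upper bound on the corruption rate can serve as $\epsilon$.

**Lemma 1.** *For every $c\in\Theta$ and every adversary, $\mathbb E\,d_\epsilon(c,\hat c_n)^2\le4/n$.*

The general form of the identity in Section 4.1 is membership in the subspace
$$L(c)=\mathrm{span}\{p_{\pi c}:\pi\in S_D\}.$$

**Lemma 2.** *Let $\epsilon<1/2$, and let $\Pi$ be the orthogonal projection onto a subspace invariant under relabeling. For all $c,v\in E$,*
$$(1-2\epsilon)\,\|\Pi(p_v-p_c)\|\le d_\epsilon(c,v)+2\epsilon\|\Pi p_c\|. \tag{1}$$
*In particular, $(1-2\epsilon)\,\mathrm{dist}(p_v,L(c))\le d_\epsilon(c,v)$, and confusable vectors satisfy $L(v)=L(c)$. Moreover, for $\epsilon\le1/4$ and all $c\in\Theta$,*
$$\mathcal R_n(\hat c_n;c)\le C(n^{-1/2}+\epsilon). \tag{2}$$

Both lemmas are proved in Appendix B.

> **Insight 1: The span survives.** An adversary with $\epsilon<1/2$ can move the query law within $L(c)$, but cannot hide $L(c)$. What matters is how much this subspace reveals about $c$.

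## 5 Learning from Ties

### 5.1 Rigidity

Call $c$ *rigid* if the directional derivative $\partial_\delta p_c$ lies outside $L(c)$ for every nonzero $\delta\in E$. The next lemma is our main technical step. Its proof is in Appendix C.

**Lemma 3.** *For every pattern with at most $m$ levels, a generic vector of that pattern is rigid.*

The proof antisymmetrizes over a set containing one objective from each level. Every relabeling multiplies the resulting signed probabilities by a common factor in $\{0,\pm1\}$, so the adversary cannot change their ratios. We show that $k-1$ of these ratios are algebraically independent.

### 5.2 Theoretical Guarantees

The proofs of the next two theorems are in Appendices D and E.

**Theorem 1 (Consistency from Ties).** *Fix a pattern with at most $m$ levels, and let $c_0$ be a generic vector of this pattern in the interior of $\Theta$. Let $\gamma(c)$ be the distance from $c$ to the vectors of $E$ that are constant on the classes of $c_0$.*

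*(a) There are $C,\epsilon_0>0$ and a neighborhood $U$ of $c_0$ such that, for all $\epsilon\le\epsilon_0$, $c\in U$ and $n\ge1$,*
$$\mathcal R_n(\hat c_n;c)\le C\big(n^{-1/2}+\epsilon\,\gamma(c)\big).$$
*For these $\epsilon$, the vector $c_0$ is identifiable and $\mathcal R_n(\hat c_n;c_0)\le Cn^{-1/2}$.*

*(b) There is a finite set $F$ that contains every vector confusable with $c_0$ at any $\epsilon<1/2$. Under $c_0$ and any adversary,*
$$\mathbb E\,\mathrm{dist}(\hat c_n,F)\le\frac{C}{(1-2\epsilon)\sqrt n}+\frac{C_\epsilon}{n}.$$

**Theorem 2 (Exact Local Rate).** *Fix a pattern with at least $m-1$ untied objectives, and let $c_0$ be a generic vector of this pattern in the interior of $\Theta$. There are $C,\epsilon_0>0$, $\kappa\in(0,1]$ and a neighborhood $U$ of $c_0$ such that the following hold for all $c\in U$ and $n\ge1$, with*
$$r=n^{-1/2}+\epsilon\,\Delta_m(c).$$

*(a) If $\epsilon\le\epsilon_0$, then $\mathcal R_n(\hat c_n;c)\le Cr$.*

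*(b) If $\epsilon<1/2$, every $v\in E$ with $\|v-c\|\le\kappa\epsilon\Delta_m(c)$ is confusable with $c$.*

*(c) If $\epsilon<1/2$, every $v\in E$ with $\|v-c\|=\kappa r$ lies in $\Theta$, and every estimator has risk at least $\kappa r/4$ at $c$ or at $v$.*

**Corollary 1.** *(a) For complete rankings and any pattern, a generic interior vector of that pattern is identifiable at some $\epsilon>0$ if and only if it has a tie.*

*(b) For every $m$ and $\epsilon\le1/4$, the minimax risk over $\Theta$ has order $n^{-1/2}+\epsilon$.*

Part (a) combines Theorem 1(a) with Theorem 2(b) for the pattern without ties. Part (b) combines (2) with Theorem 2(c) for that pattern.

**Discussion.** At a fixed $\epsilon>0$, almost every preference is confusable with a whole ball of alternatives. A clean majority is thus not enough for consistency. For fixed $D$, the worst-case bias has order $\epsilon$, which closes the gap between the bounds of Cao et al. (2026).

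The condition of at most $m$ levels cannot be relaxed. A pattern with more than $m$ levels and at most two tied classes has at least $m-1$ untied objectives, so Theorem 2(b) applies. For example, suppose a user gives $s\le D-2$ objectives generic values and is indifferent among the rest. For small $\epsilon>0$, this user is identifiable exactly when $m\ge s+1$, however large $D$ is.

> **Insight 2: The closest pair sets the bias.** For complete rankings near a generic single tie, halving the gap between the two closest objectives halves the order of the bias in every coordinate.

## 6 Learning up to the Majority Threshold

Theorem 1 excludes a null set, and may leave several candidates when $\epsilon$ is large. A large tie class removes both restrictions.

**Theorem 3 (The Threshold One Half).** *Let $m=D-1$. Suppose $c\in\Theta$ has $k$ levels and $s$ objectives outside its largest class, with $D\ge2s+k$. Then $c$ is identifiable for every $\epsilon<1/2$, and*
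$$\mathcal R_n(\hat c_n;c)\le\frac{C}{(1-2\epsilon)\sqrt n}+\frac{C_\epsilon}{n}.$$
*At $\epsilon=1/2$, no nonzero vector is identifiable.*

The proof is in Appendix F.

**Discussion.** Since $k\le s+1$, the hypothesis holds whenever more than two thirds of the objectives share a value. The leading term has the same dependence on $n$ and $\epsilon$ as the lower bound stated by Cao et al. (2026). The theorem also gives a defense within the model. Adding $2D_0+1$ decoy objectives of equal weight to any preference on $D_0$ objectives makes it estimable at rate $n^{-1/2}$. This holds even if the adversary knows the decoys and permutes them too.

## 7 Consequences for Query-Only Bandits

Cao et al. (2026) show that queries alone can force linear regret, because they miss the additive shift of the preference. That barrier disappears when all arms have the same total reward.

Suppose, then, that each round offers arms with known mean vectors in $[0,1]^D$ and equal coordinate sums. The learner sees only the queries, including the current one. Its regret $R(T)$ is the cumulative expected shortfall in utility, where an arm with mean $x$ has utility $\langle c,x\rangle$.

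**Corollary 2.** *In the setting of Theorem 2, let $D\ge3$, $c\in U$ and $\epsilon\le\epsilon_0$. Playing greedily with respect to $\hat c_t$ gives*
$$R(T)=O\big(\sqrt T+\epsilon\Delta_m(c)T\big).$$
*Conversely, there are two arms and a vector $v$ with $\|v-c\|=\kappa\epsilon\Delta_m(c)$ such that every query-only learner has $R(T)\ge\kappa\epsilon\Delta_m(c)T/4$ under $c$ or under $v$, for some adversary.*

The proof is in Appendix G.

## 8 Conclusion

Whether permuted queries can be decoded depends on the number of distinct preference values relative to the query length. Generic preferences without ties suffer a bias of order $\epsilon$. Generic preferences with at most $m$ levels suffer none at small corruption rates. For complete rankings, a large tie class extends this to every $\epsilon<1/2$.

## A Limitations and Future Work

Our rates are for fixed $D$. We do not track the dependence of the constants on $D$ or on the base point, and we make no claim that $\hat c_n$ can be computed in time polynomial in $D$.

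Two structural questions remain open. We conjecture that a generic vector is unidentifiable for every pattern with more than $m$ levels, but we prove this only when at least $m-1$ objectives are untied. We also do not know whether one tie in a complete ranking gives uniqueness, rather than a finite list, for every $\epsilon<1/2$.

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $S_t$ be the $t$-th query and $q_t\in Q_\epsilon(c)$ its conditional law given the past. The vectors $e_{S_t}-q_t$ are martingale differences with second moment at most $1$. Hence $\xi=\|\hat q_n-\frac1n\sum_tq_t\|$ satisfies $\mathbb E\xi^2\le1/n$.

By convexity, $\hat q_n$ is within $\xi$ of $Q_\epsilon(c)$. By the definition of $\hat c_n$, it is also within $\xi$ of $Q_\epsilon(\hat c_n)$. So $d_\epsilon(c,\hat c_n)\le2\xi$. ∎

*Proof of Lemma 2.* Take $q=(1-\epsilon)p_c+\epsilon b\in Q_\epsilon(c)$ and $q'=(1-\epsilon)p_v+\epsilon b'\in Q_\epsilon(v)$. Since $\Pi$ commutes with relabeling, $\|\Pi b\|\le\|\Pi p_c\|$ and $\|\Pi b'\|\le\|\Pi p_v\|$. Therefore
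$$(1-\epsilon)\|\Pi(p_v-p_c)\|\le\|q-q'\|+\epsilon\big(2\|\Pi p_c\|+\|\Pi(p_v-p_c)\|\big),$$
which gives (1).

Projecting onto $L(c)^\perp$ gives the distance bound. If $d_\epsilon(c,v)=0$, it follows that $p_v\in L(c)$, so $L(v)\subseteq L(c)$. The reverse inclusion is symmetric.

The map $c\mapsto p_c$ is smooth, and $c$ is the centered logarithm of the first-position marginal of $p_c$. So there are $\kappa_0,M>0$ with
$$\kappa_0\|v-c\|\le\|p_v-p_c\|\le M\|v-c\|\qquad(c,v\in\Theta). \tag{3}$$
Taking $\Pi=I$ in (1) yields
$$(1-2\epsilon)\kappa_0\|v-c\|\le d_\epsilon(c,v)+2\epsilon. \tag{4}$$
Together with Lemma 1, this proves (2). ∎

## C Proof of Lemma 3

Let the pattern have $k\le m$ levels, ordered so that $\mu_1\ge\dots\ge\mu_k$. Since $k<D$, we have $\mu_1\ge2$. Suppose $\delta\in E$ and $\partial_\delta p_c\in L(c)$. We show that $\delta=0$ when $c$ is generic.

**Step 1 (Two alternating sums).** For $r\ge2$ define
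$$G_r(x;W)=\sum_{\sigma\in S_r}\mathrm{sgn}(\sigma)\prod_{j=1}^r\frac{x_{\sigma(j)}}{W-x_{\sigma(1)}-\dots-x_{\sigma(j-1)}},$$
and let $\bar G_r(x;W)$ be the same sum with the product stopped at $j=r-1$. With $X=\sum_ix_i$, these are ordered determinant integrals of the kind studied by de Bruijn (1955):
$$G_r=\int_{0<t_1<\dots<t_r}\det\big[x_ie^{-x_it_j}\big]\,e^{-(W-X)t_r}\,dt, \tag{5}$$
$$\bar G_r=\int_{0<t_1<\dots<t_r}\det\big[x_ie^{-x_it_j}\big]\,e^{-(W-X)t_{r-1}}\,dt. \tag{6}$$
To check them, expand the determinant and integrate over the gaps $t_j-t_{j-1}$, with $t_0=0$. Formula (5) holds for real $x_i$ of either sign, provided $W$ exceeds every subset sum of $x$, including the empty one. Formula (6) holds for positive $x_i$ and $W\ge X$.

A nonzero real exponential polynomial $\sum_iP_i(t)e^{-x_it}$ with distinct $x_i$ has fewer than $\sum_i(\deg P_i+1)$ real zeros (Pólya and Szegő, 1976, Part V). So if the $x_i$ are distinct and nonzero, the determinant never vanishes on the connected domain of integration. Hence $G_r\ne0$ and $\bar G_r\ne0$ in the respective ranges.

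**Step 2 (Directions that break a tie).** Let $i,i'$ be tied objectives of weight $z$. Add one objective from each other level, obtaining $b_1,\dots,b_{k+1}$. The test
$$\sum_{\sigma\in S_{k+1}}\mathrm{sgn}(\sigma)\,\mathbf 1\{\text{the list starts with }b_{\sigma(1)},\dots,b_{\sigma(k)}\} \tag{7}$$
has mean $\bar G_{k+1}$, evaluated at the weights of these objectives. Under any relabeling of $c$, two of the $k+1$ weights coincide. So the test is orthogonal to $L(c)$.

Differentiate (6) in direction $\delta$. Rows $i$ and $i'$ are equal, so only their derivatives contribute. The result is $\delta_i-\delta_{i'}$ times the same integral with row $i$ replaced by $(-z^2t_je^{-zt_j})_j$. By the bound on zeros in Step 1, this integral is nonzero. Hence $\delta_i=\delta_{i'}$.

Thus $\delta$ is constant on classes. This step holds for every $c$ with at most $m$ levels, and it settles the case $k=1$.

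**Step 3 (Invariant ratios).** Choose $a_j$ in class $j$, and let $A=\{a_1,\dots,a_k\}$. Consider the tests $\sum_{\sigma\in S_k}\mathrm{sgn}(\sigma)\mathbf 1_{\mathcal E_\sigma}$ for the following events $\mathcal E_\sigma$.

- The list starts with $a_{\sigma(1)},\dots,a_{\sigma(k)}$. The mean is $G=G_k(z;W)$.
- The list starts with $a_{\sigma(1)},\dots,a_{\sigma(k-1)}$. The mean is $\bar G=\bar G_k(z;W)$.
- For $1\le s\le k$: entry $s$ is outside $A$, and the other $k-1$ of the first $k$ entries are $a_{\sigma(1)},\dots,a_{\sigma(k-1)}$, in order. Call the mean $\Psi_s$.

Here $W=\mu\cdot z$, so all these means are rational functions of $z$, homogeneous of degree zero.

The tests alternate under permutations of $A$ and are invariant under permutations of its complement. If a relabeling of $c$ gives two members of $A$ the same weight, all the means vanish. Otherwise all are multiplied by the same sign. So the tests map $L(c)$ onto the span of $(G,\bar G,\Psi_1,\dots,\Psi_k)$. Every ratio of these functions with nonzero denominator therefore has derivative zero in direction $\delta$.

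It suffices to find $k-1$ algebraically independent ratios. By the Jacobian criterion, their differential then has rank $k-1$ at generic $z$, and its kernel is the scaling direction. This forces $\delta$ to be constant, and hence zero.

For $k=2$, the ratio
$$G/\bar G=\frac{z_1z_2}{(W-z_1)(W-z_2)}$$
is positive and tends to $0$ as $z_2\to0$, because $\mu_1\ge2$. So it is nonconstant, as required.

**Step 4 (A single tie).** Let $D=k+1$. In this step only, number the levels so that level $k$ is the tied one. Let all ratios $z_{j+1}/z_j$ tend to $0$. We claim that
$$\Psi_k\to\tfrac12,\qquad\Psi_s=(1+o(1))\,z_k/z_s\quad(s<k).$$
The identity permutation contributes these leading terms. In any other term, the factor at position $s$ is at most $z_k/z_s$, because an objective of weight at least $z_s$ remains. At the first $j$ with $\sigma(j)\ne j$ there is a further factor of at most $z_{j+1}/z_j$. This proves the claim.

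Now set $z_j=t^{\beta_j}$ with $t\downarrow0$, where $\beta_1<\dots<\beta_k$ and the numbers $\beta_k-\beta_s$, $s<k$, are linearly independent over $\mathbb Q$. Distinct monomials in the ratios $\Psi_s/\Psi_k$ have distinct orders in $t$. These $k-1$ ratios are therefore algebraically independent.

**Step 5 (The remaining patterns).** Let $k\ge3$ and $D\ge k+2$. We reduce to Step 4 by taking a residue. Put
$$\nu=(2,1,\dots,1,0,0)\in\mathbb Z^k,\qquad h=(\mu-\nu)\cdot z,\qquad H=\{h=0\}.$$
The entries of $\nu$ sum to $k-1$. We use $z_1,\dots,z_{k-2}$ and $\tau=z_k$ as coordinates on $H$.

Every denominator in our means has the form $(\mu-\nu')\cdot z$, where $\nu'\ge0$ counts the levels in a prefix of length at most $k-1$. Such a form is a multiple of $h$ only if $\nu'=\nu$. Indeed, suppose $\nu-\nu'=\theta(\mu-\nu)$. The last coordinate gives $\theta\le0$, and the sum of the coordinates gives $\theta\ge0$.

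It follows that $G$ and $\bar G$ have no pole along $H$, since their prefixes repeat no level. For $s\le k-2$, a term of $\Psi_s$ has a pole exactly when its first $k-1$ entries consist of $a_1,\dots,a_{k-2}$ and another member of class $1$. Its $k$-th entry is then $a_{k-1}$ or $a_k$, with opposite signs. On $H$ we have $W=\nu\cdot z$, so the first $k-1$ factors form the probability of a complete ranking of those $k-1$ objectives. Thus
$$(h\Psi_s)\big|_H=(\mu_1-1)(z_{k-1}-z_k)\,\Phi_s(z_1,\dots,z_{k-2}), \tag{8}$$
where $\Phi_s$ is the function $\Psi_s$ of the single-tie pattern with $k-2$ levels. For $k=3$, this is $\Phi_1=1/2$.

The factor $z_{k-1}-z_k$ does not vanish identically on $H$. By (8) and Step 4, the $k-3$ ratios $\Psi_s/\Psi_{k-2}$, $s\le k-3$, restrict on $H$ to algebraically independent functions of $z_1,\dots,z_{k-2}$.

Next we show that $G/\bar G$ restricts to a function on $H$ that depends on $\tau$. Fix distinct positive $z_1,\dots,z_{k-2}$, and put $\zeta=\sum_{j\le k-2}(\mu_j-\nu_j)z_j\ge0$. On $H$,
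$$z_{k-1}=-(\zeta+\mu_k\tau)/\mu_{k-1},\qquad W=2z_1+z_2+\dots+z_{k-2},$$
where $W=2z_1$ if $k=3$. For small $\tau$, $W$ exceeds every subset sum of $z$. For small $\tau\ne0$ the $z_j$ are also distinct and nonzero, so $G\ne0$ by (5). It is therefore enough to show that $G/\bar G\to0$ as $\tau\to0$.

- Suppose $\zeta>0$. At $\tau=0$ we have $G=0$, while $\bar G=G_{k-1}(z_1,\dots,z_{k-1};W)\ne0$ by (5).
- Suppose $\zeta=0$. For $k\ge4$ this would force $\mu=(2,1,\dots,1)$, which is excluded. So $k=3$ and $z_2=-\mu_3\tau/\mu_2$. Every term of $G$ contains the factor $z_2z_3$, so $G=O(\tau^2)$. Expanding the six terms of $\bar G$ gives $\bar G=(z_2-z_3)/(4z_1)+O(\tau^2)$, which has exact order $\tau$.

We now have $k-2$ ratios whose restrictions to $H$ are algebraically independent. By (8), the further ratio $\bar G/\Psi_{k-2}$ vanishes on $H$, and it is not identically zero.

Suppose these $k-1$ ratios satisfied a nonzero polynomial relation. Divide it by the largest possible power of the last ratio and restrict to $H$. This gives a nonzero relation among the first $k-2$ restrictions, a contradiction. ∎

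## D Proof of Theorem 1

**Part (a).** Let $E_0\subseteq E$ consist of the vectors that are constant on the classes of $c_0$. Let $\Pi_b$ be the projection onto $L(b)^\perp$. A generic $c_0$ is rigid and maximizes $\dim L(b)$ over $b\in E_0$. Hence $b\mapsto\Pi_b$ is continuous on $E_0$ near $c_0$.

By rigidity, there is $\kappa_1>0$ with $\|\Pi_{c_0}\partial_\delta p_{c_0}\|\ge2\kappa_1\|\delta\|$ for all $\delta\in E$. Choose a ball $V\subset\Theta$ of radius $2\rho$ about $c_0$ such that
$$\|\Pi_b\partial_\delta p_x-\Pi_{c_0}\partial_\delta p_{c_0}\|\le\kappa_1\|\delta\|\qquad(x\in V,\ b\in V\cap E_0).$$
Integrating along a segment gives $\|\Pi_b(p_v-p_c)\|\ge\kappa_1\|v-c\|$ for $c,v\in V$.

Let $U$ be the concentric ball of radius $\rho$, and put $\epsilon_0=\min\{1/4,\kappa_0\rho/8\}$. Take $\epsilon\le\epsilon_0$, $c\in U$ and $v\in\Theta$. Let $b$ be the projection of $c$ onto $E_0$. Since $\Pi_bp_b=0$, (3) gives $\|\Pi_bp_c\|\le M\gamma(c)$.

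- If $v\in V$, then (1) gives $\frac12\kappa_1\|v-c\|\le d_\epsilon(c,v)+2M\epsilon\gamma(c)$.
- If $v\notin V$, then $2\epsilon\le\frac14\kappa_0\|v-c\|$, so (4) gives $\frac14\kappa_0\|v-c\|\le d_\epsilon(c,v)$.

In both cases,
$$\|v-c\|\le C\big(d_\epsilon(c,v)+\epsilon\gamma(c)\big).$$
Taking $c=c_0$ proves identifiability. Taking $v=\hat c_n$ and applying Lemma 1 proves the risk bound.

**Part (b).** We first record a lemma that is also used for Theorem 3.

**Lemma 4.** *Let $F$ be a finite set of rigid vectors $v$ with $L(v)=L(c)$. Suppose $F$ contains every vector of $\Theta$ confusable with $c$ at any $\epsilon<1/2$. Then, for every $\epsilon<1/2$ and every adversary, under $c$,*
$$\mathbb E\,\mathrm{dist}(\hat c_n,F)\le\frac{C}{(1-2\epsilon)\sqrt n}+\frac{C_\epsilon}{n}.$$

*Proof.* By rigidity, there are an open set $N\supset F$ and $\kappa_2>0$ with $\mathrm{dist}(p_v,L(c))\ge\kappa_2\,\mathrm{dist}(v,F)$ on $N$. Neither depends on $\epsilon$. By Lemmas 1 and 2, the event $\hat c_n\in N$ contributes at most $2/(\kappa_2(1-2\epsilon)\sqrt n)$.

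On the compact set $\Theta\setminus N$, the continuous function $d_\epsilon(c,\cdot)$ has a positive lower bound. Lemma 1 and Markov's inequality give $\mathbb P(\hat c_n\notin N)\le C_\epsilon/n$, and $\mathrm{dist}(\cdot,F)$ is bounded on $\Theta$. ∎

Write $c\sim v$ if $L(c)=L(v)$. In terms of the normalized weights $w/W$, this relation and the set of rigid vectors are semialgebraic. We use the following standard facts (Bochnak et al., 1998). A discrete semialgebraic set is finite. Semialgebraic maps do not increase dimension, and those with finite fibers preserve it. Zariski closure preserves dimension.

A rigid vector is isolated in its equivalence class, so each class contains finitely many rigid vectors. Let $k$ be the number of levels of $c_0$, and let $Z$ be the set of non-rigid vectors with at most $k$ levels. By Lemma 3, $\dim Z\le k-2$, and $Z$ is empty if $k=1$. The rigid vectors equivalent to a point of $Z$ therefore form a set of dimension at most $k-2$. The pattern has dimension $k-1$, so a generic $c_0$ is rigid and avoids this set.

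Let $F$ be the equivalence class of $c_0$. Test (7) is orthogonal to $L(c_0)$, and it has nonzero mean whenever its $k+1$ objectives have distinct weights. So every member of $F$ has at most $k$ levels. As $F$ avoids $Z$, all its members are rigid, and $F$ is finite. By Lemma 2, it contains every vector confusable with $c_0$. Lemma 4 completes the proof. ∎

## E Proof of Theorem 2

The pattern has $k\ge m$ levels. If $k=m$, it consists of $m-1$ untied objectives and one class $J$ of size $D-m+1\ge2$. In that case $\Delta_m=\gamma$ near $c_0$, because $c_0$ is constant on the blocks of no other partition with at most $m$ blocks.

**Step 1 (Upper bound).** If $k=m$, part (a) is Theorem 1(a). If $k>m$, then $\Delta_m$ is bounded below near $c_0$, and (a) follows from (2).

**Step 2 (Width of the orbit).** Define
$$\lambda(c)=\min_{\|f\|=1}\ \max_{\pi}\,|\langle f,p_{\pi c}\rangle| .$$
We show that $\lambda(c)\ge\kappa_3\Delta_m(c)$ near $c_0$, for some $\kappa_3>0$. Let $a=(a_1,\dots,a_{m-1})$ be untied objectives, forming levels $1,\dots,m-1$, and let $J$ be the class of level $m$. When all ratios $z_{j+1}/z_j$ tend to $0$, the query law tends to
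$$p^*=\frac1{|J|}\sum_{i\in J}e_{(a,i)}.$$

*Case $k>m$.* Suppose $f$ is orthogonal to all relabelings of $p^*$. For each prefix $a'$, the sum of $f(a',i)$ over any $|J|$ of the remaining $D-m+1$ objectives is then zero. Since $1\le|J|<D-m+1$, exchanging one objective shows that $f(a',\cdot)$ is constant, and hence zero.

So the relabelings of $p^*$ span $\mathbb R^{\mathcal S}$. Some maximal minor of the matrix $(p_{\pi c})_\pi$ is therefore a nonzero rational function of $z$. Thus $\lambda(c_0)>0$ generically, and the claim follows by continuity.

*Case $k=m$.* Take distinct $i,i'\in J$ and $\delta=e_i-e_{i'}$. The derivative $\partial_\delta\log p_c$ is bounded by $2m$ in absolute value. For $c$ of this pattern, it equals $\delta_j$ on the list $(a,j)$. So in the same limit,
$$\partial_\delta p_c\to(e_{(a,i)}-e_{(a,i')})/|J|.$$
Since $J$ is now the complement of $a$, the relabelings of this vector and of $p^*$ span $\mathbb R^{\mathcal S}$. By the same argument with minors, the relabelings of $p_{c_0}$ and $\partial_\delta p_{c_0}$ span $\mathbb R^{\mathcal S}$ for generic $c_0$.

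Let $c$ be near $c_0$ with $\gamma(c)>0$. Choose $i,i'\in J$ to maximize $g=c_i-c_{i'}$, so that $g\ge\gamma(c)/\sqrt D$. Let $c'$ be $c$ with these two coordinates exchanged. The vectors $p_c$ and $(p_c-p_{c'})/g$ are close to $p_{c_0}$ and $\partial_\delta p_{c_0}$.

Hence every unit $f$ has inner product of absolute value at least a constant $\kappa_4>0$ with some relabeling of one of these two vectors. This gives $\lambda(c)\ge\kappa_4\min\{1,g/2\}$, and the claim follows.

**Step 3 (Confusability).** Part (b) is trivial for $\epsilon=0$, so let $\epsilon>0$. Let $\bar p$ be the uniform law on $\mathcal S$. It is the average of the relabelings of any $p_v$.

If $f$ is a unit vector whose coordinates sum to zero, the numbers $\langle f,p_{\pi c}\rangle$ average to zero. So their maximum is at least $\lambda(c)/D!$. By separation, $\mathrm{conv}\{p_{\pi c}\}$ contains every vector of total mass one within $\lambda(c)/D!$ of $\bar p$.

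Suppose $\|p_v-p_c\|\le\epsilon\lambda(c)/D!$. Then $b=\bar p+\frac{1-\epsilon}{\epsilon}(p_v-p_c)$ lies in this convex hull, and
$$(1-\epsilon)p_c+\epsilon b=(1-\epsilon)p_v+\epsilon\bar p\ \in\ Q_\epsilon(c)\cap Q_\epsilon(v).$$
Shrink $U$ and $\kappa$ so that all vectors within $2\kappa r$ of $c$ lie in $\Theta$. This is possible because $r$ is bounded. By (3) and Step 2, for small $\kappa$ every $v$ within $2\kappa\epsilon\Delta_m(c)$ of $c$ is confusable with $c$. This proves (b).

**Step 4 (Risk lower bound).** Let $\|v-c\|=\kappa r$. If $\epsilon\Delta_m(c)\ge n^{-1/2}$, Step 3 provides adversaries under which the two data laws coincide.

Otherwise $\|v-c\|\le2\kappa n^{-1/2}$, and we let both adversaries use the identity permutation. List probabilities are bounded below on $\Theta$, so $\mathrm{KL}(p_c\|p_v)\le C\|v-c\|^2$. For small $\kappa$, Pinsker's inequality bounds the total variation between the two data laws by $1/2$.

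In both cases, Le Cam's two-point bound shows that the two risks sum to at least $\|v-c\|/2$. This proves (c). ∎

## F Proof of Theorem 3

If $c\ne0$, exchange two unequal coordinates to get $c'\ne c$. Then $\frac12(p_c+p_{c'})$ lies in $Q_{1/2}(c)\cap Q_{1/2}(c')$, which proves the last assertion.

By Lemma 4 with $F=\{c\}$, it remains to show that $c$ is rigid and is identifiable for every $\epsilon<1/2$. If $s=0$, then $c=0$ and $L(c)$ is spanned by the uniform law. Identifiability follows from Lemma 2, and rigidity from Step 2 of Appendix C. So assume $s\ge1$. Then $k\ge2$ and $D\ge2s+2$.

**Step 1 (Product tests).** A complete PL ranking is the increasing order of independent exponential variables with rates $w_i$. Tests that depend on the relative orders within disjoint sets of objectives are therefore independent.

Let $\chi_{ab}$ equal $1$ if $a$ precedes $b$, and $-1$ otherwise. Its mean is $\theta(w_a/w_b)$, where $\theta(y)=(y-1)/(y+1)$. Note that $\theta(1/y)=-\theta(y)$.

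Call a vector $u$ *$s$-sparse* if it has a class of size exactly $D-s$. Call the other $s$ objectives *special*. The *ratio* of a special objective is its weight divided by the weight of the large class. If the ratios are $y_1,\dots,y_s$, put
$$\Lambda(u)=\prod_{l=1}^s\theta(y_l)\ne0.$$
This quantity is unchanged by relabeling.

Choose disjoint pairs $(a_l,b_l)$, $l\le s$, and $k$ further objectives $r_1,\dots,r_k$. For real $\alpha_0,\dots,\alpha_k$, define
$$\eta_a=\sum_{j=0}^k\alpha_j\mathbf 1\{a\text{ precedes }r_1,\dots,r_j\},\qquad f_\alpha=(\eta_{a_1}-\eta_{b_1})\prod_{l=2}^s\chi_{a_lb_l}.$$
The mean of $f_\alpha$ vanishes if some pair has equal weights. At an $s$-sparse $u$, it therefore vanishes unless each pair contains exactly one special objective. In that case $r_1,\dots,r_k$ lie in the large class, and
$$\langle f_\alpha,p_u\rangle=\pm\Lambda(u)\,g(y_1),\qquad g(y)=\frac{\varphi(y)-\varphi(1)}{\theta(y)},\qquad\varphi(y)=\sum_{j=0}^k\frac{\alpha_jy}{y+j}. \tag{9}$$
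Here $y_1$ is the ratio of the special objective in the first pair. The sign is $+$ when all the $a_l$ are special.

By partial fractions, $\varphi$ can be any function $P(y)/\prod_{j=1}^k(y+j)$ with $\deg P\le k$. Let $Y$ be the set of the $k-1$ distinct ratios of $c$. We can thus prescribe $g$ arbitrarily on $Y$.

Let $f^0$ be the test given by $P(y)=(y-1)\prod_{y'\in Y}(y-y')$. By (9), $f^0$ is orthogonal to $L(c)$ for every choice of the pairs.

**Step 2 (Rigidity).** Suppose $\partial_\delta p_c\in L(c)$. By Step 2 of Appendix C, $\delta$ is constant on classes. Let $\delta_0$ be its value on the large class.

Take $a_1,\dots,a_s$ to be the special objectives, where $a_1=i$ has ratio $y$. By (9), the derivative of the mean of $f^0$ in direction $\delta$ is
$$(\delta_i-\delta_0)\,y\,\varphi'(y)\,\Lambda(c)/\theta(y).$$
This must vanish, and $y$ is a simple zero of $\varphi$. So $\delta_i=\delta_0$ for every special $i$, and $\delta=0$.

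**Step 3 (The levels of a confusable vector).** Let $v$ be confusable with $c$ at some $\epsilon<1/2$. By Lemma 2, $L(v)=L(c)$.

A product of $j$ tests $\chi$ on disjoint pairs fails to be orthogonal to $L(u)$ exactly when $u$ has $j$ disjoint pairs with unequal weights. Hence $v$, like $c$, has $s$ such pairs but not $s+1$.

Fix $s$ such pairs for $v$. The remaining $D-2s\ge2$ objectives must have a common weight. Each pair contains this weight, since otherwise two of the remaining objectives could be used to split it into two unequal pairs. So $v$ is $s$-sparse. Since $f^0$ is orthogonal to $L(v)$, formula (9) shows that every ratio of $v$ lies in $Y$.

**Step 4 (The labels).** Suppose $v\ne c$. We construct a test $f$ such that, for all $\pi$,
$$|\langle f,p_{\pi c}\rangle|\le|\Lambda(c)|=\langle f,p_c\rangle,\qquad|\langle f,p_{\pi v}\rangle|\le|\Lambda(v)|=-\langle f,p_v\rangle. \tag{10}$$
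Such a test has mean at least $(1-2\epsilon)|\Lambda(c)|>0$ on $Q_\epsilon(c)$, and at most $-(1-2\epsilon)|\Lambda(v)|<0$ on $Q_\epsilon(v)$. This contradicts confusability. Let $I$ and $I'$ be the sets of special objectives of $c$ and $v$.

*Case $I=I'$.* Some $i\in I$ has ratio $y$ in $c$ and ratio $y'\ne y$ in $v$. Take $\{a_1,\dots,a_s\}=I$ with $a_1=i$. Choose $g$ with values $\pm1$ on $Y$, such that $g(y)=\mathrm{sgn}\,\Lambda(c)$ and $g(y')=-\mathrm{sgn}\,\Lambda(v)$. Then (9) gives (10).

*Case $I\ne I'$.* Pick $i\in I\setminus I'$ and $i'\in I'\setminus I$. Match the rest of $I\setminus I'$ with the rest of $I'\setminus I$. Match each member of $I\cap I'$ with its own objective outside $I\cup I'$. This gives $s-1$ pairs, and we let $\chi$ be the product of their tests.

Since $D\ge2s+2$, there are two further objectives $b,b'$ outside $I\cup I'$. Put
$$f=(\pm\chi_{ib}\pm\chi_{i'b'})\,\chi .$$
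At an $s$-sparse $u$, at most one of the two terms has nonzero mean, because $u$ has no $s+1$ disjoint unequal pairs. That mean is $\pm\Lambda(u)$. The first term has nonzero mean at $c$, and the second at $v$. Choosing the two signs accordingly gives (10). ∎

## G Proof of Corollary 2

Let $x_t^*$ and $x_t$ be the means of the optimal arm and the greedy arm at round $t$. Then
$$\langle c,x_t^*-x_t\rangle\le\langle c-\hat c_t,x_t^*-x_t\rangle\le\sqrt D\,\|\hat c_t-c\|.$$
Summing the bound of Theorem 2(a) over $t$ gives the upper bound.

For the lower bound, put $\rho=\kappa\epsilon\Delta_m(c)$, and assume $\rho>0$, since otherwise there is nothing to prove. We have $\rho\le\|c\|$ and $\dim E\ge2$. So there is $v\in E$ with $\|v\|=\|c\|$ and $\|v-c\|=\rho$. The unit vector $e=(v-c)/\rho$ satisfies $\langle v,e\rangle=\rho/2=-\langle c,e\rangle$.

The arms $(\mathbf 1\pm e)/2$ lie in $[0,1]^D$ and have equal coordinate sums. The vectors $c$ and $v$ prefer opposite arms, each with gap $\rho/2$. By Theorem 2(b), adversaries can make the query laws under $c$ and $v$ identical. The two regrets then sum to $\rho T/2$, so one of them is at least $\rho T/4$. ∎
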